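\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\g}{\gamma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Riemannian Stochastic Gradient Descents With Data-Dependent Batches: Stopping Rules And Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Riemannian stochastic gradient descents in which a stream of independent samples is cut into batches at points that depend on the samples, so that the batch means are biased. We prove one convergence theorem for cuts made at stopping times. We prove another for cuts made with knowledge of the whole stream, in which a single event of probability one serves all initial points, learning rates and batch sizes. For regularly varying learning rates $\g_t$ of index in $(-1,-\frac12)$, and batch sizes subject to regularly varying bounds $b_t\geq m_t$ and $|\log(b_t/b_{t-1})|=O(\ell_t)$ with $1/m_t\leq\ell_t\leq m_t$, both theorems are exact. Convergence is guaranteed for stopping times if and only if $\sum\g_t\min\{1,\ell_t^2\}/m_t<\infty$, and for arbitrary cuts if and only if $\sum\g_t\ell_t/m_t<\infty$.
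\end{abstract}

\maketitle

\section{Background}

\subsection{Cutting a stream into batches}

Let $\M$ be a Riemannian manifold with a retraction $R$. That is, $R:T\M\to\M$ is a $C^2$ map whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $dR_x|_0=\mathrm{id}$. Let $F:\M\to\R$ be a cost function, $H(x,\omega)$ an unbiased estimate of $\nabla F(x)$, and $\omega_0,\omega_1,\dots$ a stream of independent identically distributed samples. Positive integers $b_t$ cut the stream at the points $S_0=0$, $S_{t+1}=S_t+b_t$. The resulting descent with learning rates $\g_t>0$ is
\begin{equation}\label{eq-update}
x_{t+1}=R_{x_t}(-\g_tG_t),\qquad G_t=\frac1{b_t}\sum_{j=S_t}^{S_{t+1}-1}H(x_t,\omega_j).
\end{equation}
We say that \emph{the descent converges} if $F(x_t)$ has a finite limit and $\|\nabla F(x_t)\|\to0$. The usual requirement on the learning rates is
\begin{equation}\label{eq-RM}
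\sum_t\g_t=\infty,\qquad\sum_t\g_t^2<\infty.
\end{equation}
Wu extended Bonnabel's theorem \cite{Bonnabel} to varying batch sizes as follows.

\begin{theorem}\cite[Corollary 2.7]{Wu}\label{THM-Wu}
Under Assumption \ref{assumption-basic} below, let $x_0$, $\{b_t\}$ and $\{\g_t\}\subset(0,1]$ be deterministic. If \eqref{eq-RM} holds and the iterates stay in $K$, then the descent converges almost surely.
\end{theorem}

Here the cuts can be placed anywhere, provided that they are placed before the stream is seen. We ask how much of this freedom survives when they are placed after looking at it.

Some of it is lost. Take $\M=\R$, $R_x(v)=x+v$, $F(x)=x^2/2$ and $H(x,\omega)=x-\omega$, where $\omega$ is a fair sign. Close a batch after one sample if that sample is $+1$, and after two samples otherwise. The averages of the signs in the batches are independent with expectation $\frac14$. So under \eqref{eq-RM} the iterates tend to $\frac14$, which is not stationary. Yet every sample has been used once, in its original order.

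\subsection{Batch sizes that depend on the samples}

Adaptive sampling methods \cite{BBN,BCNW,DYJG} enlarge a batch when it fails a test computed from that batch. Jastrz\k{e}bski \cite{Jas} points out that their analyses concern an idealized test and leave out the resulting bias. He removes the bias by fixing each batch size before the batch is drawn. Another approach is to impose a growing lower bound on the sample sizes, as in \cite{SHP}. The bias of a stopped mean is itself a classical subject; see \cite{CR} and the references in \cite{SRR}. Shin, Ramdas and Rinaldo \cite{SRR} bound it in terms of an effective sample size. Bounds of this kind lead to the sufficient condition $\sum\g_t/m_t<\infty$ when $b_t\geq m_t$. They use the size of the batches, but not the fact that this size may hardly fluctuate.

If the cuts depend on later samples, martingale arguments are unavailable. There are deterministic convergence criteria in terms of averages of the noise \cite{KC,LP,LMD}. The criterion of \cite{LP} concerns nonincreasing learning rates. When it is applied to independent samples through their averages alone, it covers $\g_t=t^{-\alpha}$ for $\alpha>\frac34$. Bounds on the averages over all windows, as used in \cite{LMD}, carry a logarithmic factor for independent samples. We know of no earlier necessary and sufficient condition for either kind of cut.

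\subsection{Contributions}

\begin{enumerate}
\item For cuts at stopping times, Theorem \ref{THM-sequential} gives convergence when $\sum\g_t(b_t^{-1/2}-b_{t-1}^{-1/2})^2<\infty$. This holds for every rule that never decreases the batch size, whatever test it uses and however slowly the batches grow. The proof rests on Lemma \ref{lemma-bias}: the bias of a mean stopped at time $\tau$ is at most a constant times the standard deviation of $\tau^{-1/2}$.
\item For arbitrary cuts and a Lipschitz $H$, Theorem \ref{THM-arbitrary} gives convergence when a weighted total variation of $\log(\g_t/b_t)$ is finite. Its null set does not depend on the initial point, the learning rates or the batch sizes. In particular, almost every stream works simultaneously for all nonincreasing learning rates satisfying \eqref{eq-RM} and all nondecreasing batch sizes, with no logarithmic loss.
\item Theorem \ref{THM-exact} shows that both conditions are exact for regularly varying constraints on the batch sizes, including the borderline cases. The two thresholds are different, and neither improves under any finite amount of additional smoothness of $F$.
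\end{enumerate}

\section{Convergence Theorems}\label{sec-THM}

This section contains the statements. All three theorems are proved in Section \ref{sec-proofs}.

\subsection{Cuts at stopping times}

Our basic hypotheses are those of \cite{Wu}.

\begin{assumption}\label{assumption-basic}
\begin{enumerate}
\item $\M$ is a finite dimensional Riemannian manifold with a retraction $R$, the function $F$ is $C^1$, the set $K\subset\M$ is compact, and $A>0$.
\item There is a constant $C$ such that $\|\nabla(F\circ R_x)(v)-\nabla F(x)\|\leq C\|v\|$ whenever $x\in K$, $v\in T_x\M$ and $\|v\|\leq A$. In the terminology of \cite{Wu}, $\nabla F$ is $R$-Lipschitz on $K$ up to radius $A$.
\item The samples $\omega_0,\omega_1,\dots$ are independent, with a common law $\mu$ on a measurable space $\Omega$.
\item $H:\M\times\Omega\to T\M$ is measurable, with $H(x,\omega)\in T_x\M$ and $\int H(x,\omega)\,d\mu=\nabla F(x)$ for all $x$. Moreover, $\|H\|\leq A$ on $K\times\Omega$.
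\end{enumerate}
\end{assumption}

\begin{definition}
Fix a filtration $\{\G_j\}$ such that $\omega_j$ is $\G_{j+1}$-measurable and independent of $\G_j$. The batch sizes are \emph{sequential} if each $S_t$ is a finite stopping time of $\{\G_j\}$. We then write $\E_t$ and $\Var_t$ for the expectation and the variance conditioned on $\G_{S_t}$.
\end{definition}

\begin{theorem}\label{THM-sequential}
Under Assumption \ref{assumption-basic}, let $x_0$ be fixed, let the batch sizes be sequential, and let $\g_t\in(0,1]$ be $\G_{S_t}$-measurable. Suppose that $\{x_t\}\subset K$. Then the descent converges almost surely on the event where
\begin{equation}\label{eq-seq}
\sum_t\g_t=\infty,\qquad\sum_t\g_t^2\|G_t\|^2<\infty,\qquad\sum_t\g_t\Var_t\big(b_t^{-1/2}\big)<\infty.
\end{equation}
The third of these conditions holds almost surely on the event where
\begin{equation}\label{eq-QV}
\sum_{t\geq1}\g_t\Big(\frac1{\sqrt{b_t}}-\frac1{\sqrt{b_{t-1}}}\Big)^2<\infty.
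\end{equation}
\end{theorem}

The series \eqref{eq-QV} is at most $1$ when $\{b_t\}$ is nondecreasing. The first two conditions in \eqref{eq-seq} follow from \eqref{eq-RM}. They also hold for the learning rates of Li and Orabona \cite{LO},
\begin{equation}\label{eq-LO}
\g_t=a\Big(a'+\sum_{i<t}\|G_i\|^2\Big)^{-\frac12-\varepsilon},\qquad 0<\varepsilon\leq\tfrac12,\quad a'>0,\quad 0<a\leq(a')^{\frac12+\varepsilon}.
\end{equation}
This is shown in \cite[Lemma 3.11]{Wu}, using only that $\|G_t\|\leq A$. So we obtain the following.

\begin{corollary}
In the setting of Theorem \ref{THM-sequential}, suppose that the batch sizes are nondecreasing and that the learning rates satisfy \eqref{eq-RM} or \eqref{eq-LO}. Then the descent converges almost surely.
\end{corollary}

\subsection{Arbitrary cuts}

We now let the schedule be any function of the whole stream. In exchange, we require some regularity of $H$.

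\begin{assumption}\label{assumption-Lip}
Each point of $K$ has a coordinate neighborhood on which the vector fields $H(\bullet,\omega)$ are bounded and Lipschitz, with constants independent of $\omega$.
\end{assumption}

The relevant quantities are the weight given to a single sample and its nonincreasing envelope,
\[
w_t=\frac{\g_t}{b_t},\qquad w_t^*=\sup_{i\geq t}w_i.
\]

\begin{theorem}\label{THM-arbitrary}
Under Assumptions \ref{assumption-basic} and \ref{assumption-Lip}, almost every stream $\{\omega_j\}$ has the following property. The descent converges for all $x_0$, $\{\g_t\}$ and $\{b_t\}$ such that the iterates stay in $K$, condition \eqref{eq-RM} holds, and
\begin{equation}\label{eq-length}
\sum_{t\geq1}w_t^*\Big(\g_t+\Big|\log\frac{w_t}{w_{t-1}}\Big|\Big)<\infty.
\end{equation}
\end{theorem}

Condition \eqref{eq-length} has a geometric meaning, on which the proof is based. Draw the $t$-th batch in the hyperbolic upper half-plane as the horizontal segment over $[S_t,S_{t+1}]$ at height $1/w_t$. This segment has length $\g_t$. The vertical segment joining it to the previous one has length $|\log(w_t/w_{t-1})|$. Thus \eqref{eq-length} says that $w^*$ is integrable along the schedule with respect to hyperbolic arc length.

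If $\{w_t\}$ is nonincreasing, then the $t$-th term of \eqref{eq-length} is at most $\g_t^2+w_{t-1}-w_t$. This gives the next statement.

\begin{corollary}
Under Assumptions \ref{assumption-basic} and \ref{assumption-Lip}, almost surely, the descent converges for all $x_0$, $\{\g_t\}$ and $\{b_t\}$ such that the iterates stay in $K$, condition \eqref{eq-RM} holds, and $\g_t/b_t$ is nonincreasing.
\end{corollary}

However the cuts are chosen, $G_t$ lies in the convex hull of the vectors $H(x_t,\omega)$. So the deterministic confinement criterion \cite[Proposition 2.13]{Wu} can still be used to produce the set $K$.

\subsection{Exact criteria}

Call a positive sequence $\{a_t\}$ \emph{regular of index $\kappa\in\R$} if $t(a_t/a_{t-1}-1)\to\kappa$. Powers of $t$ multiplied by powers of iterated logarithms are examples.

\begin{assumption}\label{assumption-regular}
$\{\g_t\}$, $\{m_t\}$ and $\{\ell_t\}$ are deterministic regular sequences such that
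\begin{enumerate}
\item $\{\g_t\}\subset(0,1]$ is nonincreasing, of index $-\alpha$ with $\frac12<\alpha<1$,
\item $\{m_t\}\subset[1,\infty)$ is nondecreasing, and $1/m_t\leq\ell_t\leq m_t$.
\end{enumerate}
\end{assumption}

Batch sizes are \emph{admissible} if $b_t\geq m_t$ for all $t$ and $|\log(b_t/b_{t-1})|=O(\ell_t)$. The lower bound on $\ell_t$ allows a batch of size about $m_t$ to change by one sample. Define $\delta_t\in(0,1]$ by
\begin{equation}\label{eq-delta}
\delta_t^2=\frac{\min\{1,\ell_t^2\}}{m_t}\ \text{ in the sequential case},\qquad
\delta_t^2=\frac{\ell_t}{m_t}\ \text{ in the arbitrary case}.
\end{equation}

\begin{theorem}\label{THM-exact}
Under Assumption \ref{assumption-regular}, the following holds in each of the two cases.
\begin{enumerate}[1.]
\item Suppose that $\sum\g_t\delta_t^2<\infty$. Let Assumption \ref{assumption-basic} hold, together with Assumption \ref{assumption-Lip} in the arbitrary case. Then every descent with admissible batch sizes of the given kind and with iterates in $K$ converges almost surely.
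\item Suppose that $\sum\g_t\delta_t^2=\infty$, and let $k\geq2$ be an integer. Then there are a flat torus $\M=K$ with $R_x(v)=x+v$, a function $F\in C^k(\M)$ and a point $x_0$ with the following property. Let $H(x,\omega)=\nabla F(x)-\omega$, with $\omega$ uniform on the unit sphere. For some measurable choice of admissible batch sizes of the given kind, with positive probability, $F(x_t)$ takes each of the values $0$ and $1$ infinitely often and $\limsup_t\|\nabla F(x_t)\|>0$.
\end{enumerate}
\end{theorem}

The problem in conclusion 2 satisfies Assumptions \ref{assumption-basic} and \ref{assumption-Lip}. For $\g_t=(t+1)^{-\alpha}$, $m_t=(t+1)^\beta$ and $\ell_t=(t+1)^\zeta$ with $|\zeta|\leq\beta$, the outcome is as follows.
\begin{center}
\begin{tabular}{l|l}
The cuts are & Convergence is guaranteed\\ \hline
deterministic & always, by Theorem \ref{THM-Wu}\\
stopping times & if and only if $\alpha+\beta-2\min\{\zeta,0\}>1$\\
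arbitrary & if and only if $\alpha+\beta-\zeta>1$
\end{tabular}
\end{center}
In particular, taking $\zeta=\beta$ shows that no polynomial lower bound on the batch sizes is enough, on its own, against look-ahead. Theorems \ref{THM-sequential} and \ref{THM-arbitrary} also apply to learning rates of index $-\frac12$ or $-1$ that satisfy \eqref{eq-RM}, but we do not prove a converse for these two indices.

\section{Proofs}\label{sec-proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{The proof of Theorem \ref{THM-sequential}}

The new ingredient is the following bound. The rest is the usual argument for a descent with biased gradients.

\begin{lemma}\label{lemma-bias}
Let $\{M_n\}$ be a martingale in a Euclidean space, with $M_0=0$ and increments of norm at most $\sigma$. For every finite stopping time $\tau\geq1$,
\[
\Big\|\E\frac{M_\tau}{\tau}\Big\|\leq C\sigma\sqrt{\Var(\tau^{-1/2})},
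\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
By projecting and scaling, we may assume that $M$ is real and $\sigma=1$. Put $M_r^*=\max_{n\leq r}|M_n|$. Burkholder's inequality gives $\|M_r^*\|_{L^4}\leq C\sqrt r$. Define $m\geq1$ by $m^{-1/2}=\E\tau^{-1/2}$, and set
\[
D=|\tau^{-1/2}-m^{-1/2}|,\qquad V=\E D^2,\qquad\tau'=\min\{\tau,\lfloor2m\rfloor\},\qquad\mathcal E=\{m/2\leq\tau\leq2m\}.
\]
On $\mathcal E$ we have $\tau'=\tau$ and $|\tau^{-1}-m^{-1}|\leq3Dm^{-1/2}$. Off $\mathcal E$ we have $4D\geq\max\{\tau^{-1/2},m^{-1/2}\}$. Since $\E M_{\tau'}=0$,
\[
\Big|\E\frac{M_\tau}{\tau}\Big|=\Big|\E\Big(\frac{M_\tau}{\tau}-\frac{M_{\tau'}}m\Big)\Big|
\leq\frac4{\sqrt m}\,\E(M_{2m}^*D)+\E\Big(\frac{|M_\tau|}{\tau}1_{\mathcal E^c}\Big).
\]
The first term is at most $C\sqrt V$ by the Cauchy--Schwarz inequality. By Chebyshev's inequality, the event $\mathcal E^c\cap\{2^j\leq\tau<2^{j+1}\}$ has probability $p_j\leq\min\{1,32\cdot2^jV\}$. By H\"older's inequality, the second term is at most
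\[
\sum_{j\geq0}2^{-j}\|M^*_{2^{j+1}}\|_{L^4}\,p_j^{3/4}
\leq C\sum_{2^jV\leq1}2^{j/4}V^{3/4}+C\sum_{2^jV>1}2^{-j/2}\leq C\sqrt V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-sequential}]
By \cite[Lemmas 3.1 and 3.5]{Wu}, for $x\in K$ and $\|v\|\leq A$,
\begin{equation}\label{eq-Wu}
F(R_x(v))\leq F(x)+\langle\nabla F(x),v\rangle+C\|v\|^2,\qquad
\big|\|\nabla F(R_x(v))\|-\|\nabla F(x)\|\big|\leq C\|v\|.
\end{equation}
The sums $M_n=\sum_{i<n}(H(x_t,\omega_{S_t+i})-\nabla F(x_t))$ form a martingale in $T_{x_t}\M$ for the filtration $\{\G_{S_t+n}\}_n$. Its increments are bounded by $2A$, and $b_t$ is a stopping time of this filtration. Applying Lemma \ref{lemma-bias} conditionally on $\G_{S_t}$, we get $\|\E_tG_t-\nabla F(x_t)\|^2\leq C\Var_t(b_t^{-1/2})$. With \eqref{eq-Wu} and Young's inequality, this gives
\begin{equation}\label{eq-RS}
\E_tF(x_{t+1})\leq F(x_t)-\frac{\g_t}2\|\nabla F(x_t)\|^2+C\g_t\Var_t(b_t^{-1/2})+C\,\E_t(\g_t^2\|G_t\|^2).
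\end{equation}

We use L\'evy's conditional Borel--Cantelli lemma in the following form. If the variables $X_t\geq0$ are uniformly bounded and $\G_{S_{t+1}}$-measurable, then $\sum X_t$ and $\sum\E_tX_t$ almost surely converge or diverge together. Hence the last two terms of \eqref{eq-RS} are almost surely summable on the event \eqref{eq-seq}. As $F$ is bounded on $K$, the Robbins--Siegmund theorem \cite{RS} shows that, almost surely on this event, $F(x_t)$ converges and $\sum\g_t\|\nabla F(x_t)\|^2<\infty$.

By \eqref{eq-Wu}, the sequence $z_t=\|\nabla F(x_t)\|^2$ satisfies $|z_{t+1}-z_t|\leq C\g_t$. A nonnegative sequence with this property tends to $0$ if $\sum\g_tz_t<\infty$ and $\sum\g_t=\infty$ \cite[Proposition 2]{AIS}. So the descent converges.

Finally, $b_{t-1}$ is $\G_{S_t}$-measurable, so $\Var_t(b_t^{-1/2})\leq\E_t\big((b_t^{-1/2}-b_{t-1}^{-1/2})^2\big)$. The assertion about \eqref{eq-QV} now follows from L\'evy's lemma.
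\end{proof}

\subsection{The proof of Theorem \ref{THM-arbitrary}}

Choose finitely many closed coordinate balls $U$ on which the bounds of Assumption \ref{assumption-Lip} hold, such that the concentric balls of half the radius cover $K$. Write $|\cdot|$ for the Euclidean norm in these coordinates, and put $\xi_j(x)=H(x,\omega_j)-\nabla F(x)$. For a finite set $I$ of indices, let
\[
\Xi(I)=\max_U\sup_{x\in U}\Big|\sum_{j\in I}\xi_j(x)\Big|.
\]
This quantity is subadditive over disjoint unions, and its values on disjoint sets are independent. By Hoeffding's inequality, each coordinate of $|I|^{-1/2}\sum_{j\in I}\xi_j(x)$ is sub-Gaussian and has sub-Gaussian increments with respect to $C|x-x'|$. So Dudley's inequality \cite[Theorem 8.1.6]{Ver} gives a $c_0>0$ such that
\begin{equation}\label{eq-subG}
\E\exp\big(c_0\,\Xi(I)^2/|I|\big)\leq2\quad\text{for all finite }I\neq\emptyset.
\end{equation}

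Let $\varrho$ be the path metric on the upper half-plane with length element $(|dx|+|dy|)/y$. The next lemma is the only probabilistic step. Its counting argument is the one used for greedy lattice animals \cite{CGGK}.

\begin{lemma}\label{lemma-animal}
For almost every stream there is a finite $C_\omega$ with the following property. Let $I_1,\dots,I_J$ be disjoint nonempty intervals of nonnegative integers, and let $h_i\geq|I_i|$. Put $p_0=(0,1)$ and $p_i=(\min I_i,h_i)$. Then
\[
\sum_{i=1}^J\frac{\Xi(I_i)^2}{h_i}\leq C_\omega L,\qquad\text{where }L=J+\sum_{i=1}^J\varrho(p_{i-1},p_i).
\]
\end{lemma}

\begin{proof}
Form a graph on the dyadic intervals $[a2^n,(a+1)2^n)$, with integers $a,n\geq0$. Join each interval to its parent, its children and its neighbors of equal length. All degrees are at most $5$. We identify an interval with the set of integers in it when applying $\Xi$.

Consider a walk of $l$ steps from $[0,1)$ together with a family $\D$ of disjoint intervals visited by it. There are at most $5^l2^{l+1}$ such pairs. For each pair, \eqref{eq-subG} and independence give
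\[
\Prob\Big(c_0\sum_{D\in\D}\frac{\Xi(D)^2}{|D|}>4(l+1)\Big)\leq(2e^{-4})^{l+1}.
\]
Since $20<e^4$, the Borel--Cantelli lemma yields an almost surely finite $C'_\omega$ such that, for all these pairs,
\begin{equation}\label{eq-walk}
\sum_{D\in\D}\frac{\Xi(D)^2}{|D|}\leq C'_\omega(l+1).
\end{equation}

For $p=(x,y)$ with $x\geq0$ and $y\geq1$, let $D(p)$ be the dyadic interval containing $x$ with $|D(p)|\leq y<2|D(p)|$. The graph distance between $D(p)$ and $D(p')$ is at most $C(1+\varrho(p,p'))$. Indeed, a path from $p$ to $p'$ can be pushed into $\{x\geq0,\ y\geq1\}$ without increasing its length. Along a subpath of length at most $1$, the height $y$ changes by a factor of at most $e$, and $x$ changes by at most $ey$. It follows that some walk of at most $CL$ steps from $[0,1)$ visits every $D(p_i)$.

Split each $I_i$ into its maximal dyadic subintervals. Their lengths are of the form $2^{-n}|D(p_i)|$ with $n\geq0$, and each length occurs at most twice. Those of length $2^{-n}|D(p_i)|$ lie within graph distance $n+2$ of $D(p_i)$. Collect them, over all $i$, into a family $\D_n$. This family is disjoint and is visited by a walk of at most $C(n+1)L$ steps. By Minkowski's inequality and \eqref{eq-walk},
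\[
\Big(\sum_i\frac{\Xi(I_i)^2}{h_i}\Big)^{1/2}
\leq\sum_{n\geq0}\Big(2^{1-n}\sum_{D\in\D_n}\frac{\Xi(D)^2}{|D|}\Big)^{1/2}
\leq\sum_{n\geq0}\big(CC'_\omega2^{-n}(n+1)L\big)^{1/2}.\qedhere
\]
\end{proof}

For the rest of this subsection, fix a stream as in Lemma \ref{lemma-animal} and a schedule satisfying \eqref{eq-RM} and \eqref{eq-length}. As in the ODE method \cite{KC}, we group the iterations into windows. Let $0<\theta\leq\frac12$, and choose $t_0$ so that $\g_t\leq\theta$ for $t\geq t_0$. Let $t_{n+1}$ be the first index for which $\theta_n:=\sum_{t_n\leq t<t_{n+1}}\g_t\geq\theta$. Then $\theta_n\leq2\theta\leq1$.

Give the $j$-th sample the weight $a_j=w_t$, where $S_t\leq j<S_{t+1}$. The $n$-th window uses the indices in $B_n=[S_{t_n},S_{t_{n+1}})\cap\Z$, and $\sum_{j\in B_n}a_j=\theta_n$. Define
\[
N_n=\max_{B'}\max_U\sup_{x\in U}\Big|\sum_{j\in B'}a_j\xi_j(x)\Big|,
\]
where $B'$ runs over the initial segments of $B_n$.

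\begin{lemma}\label{lemma-windows}
$\sum_nN_n^2<\infty$.
\end{lemma}

\begin{proof}
Put $a_j^*=\sup_{i\geq j}a_i$, $\lambda_0=a_0$ and $\lambda_j=a_j+|\log(a_j/a_{j-1})|$ for $j\geq1$. Condition \eqref{eq-length} says that $\sum a_j^*\lambda_j<\infty$. Let $\Lambda(s)=\sum_{j:\,a_j^*>s}\lambda_j$ and $v_n=\max_{j\in B_n}a_j<1$. Since $\theta v_{n+1}\leq\sum_{j\in B_n}a_j^*a_j$, we have
\begin{equation}\label{eq-finite}
\int_0^1\Lambda(s)\,ds<\infty,\qquad\sum_nv_n<\infty.
\end{equation}

\emph{Step 1: level sets of the weights.} For $0<s<v_n$, let $E_n(s)=\{j\in B_n:a_j>s\}$. Let $\kappa_n(s)\geq1$ be the number of its maximal intervals, and put
\[
\nu_n(s)=\frac1{v_n}+\sum_{j\in B_n}\min\Big\{1,\frac{a_j^2}{s^2}\Big\}.
\]
Then $\kappa_n(s)\leq|E_n(s)|\leq\nu_n(s)$ and $s\nu_n(s)\leq1+\theta_n\leq2$. Moreover,
\begin{equation}\label{eq-integrals}
\int_0^{v_n}\nu_n(s)\,ds\leq1+2\theta_n\leq3,\qquad
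\int_0^{v_n}\kappa_n(s)\,ds\leq v_n+\sum_{j\in B_n}a_j\lambda_j.
\end{equation}
For the second bound, note that a maximal interval begins at $j>\min B_n$ exactly when $a_{j-1}\leq s<a_j$, and that $a_j-a_{j-1}\leq a_j\log(a_j/a_{j-1})$.

Let $B_n'$ attain the maximum in $N_n$, and put $Y_n(s)=\Xi(E_n(s)\cap B_n')^2/\nu_n(s)$. Writing $a_j=\int_0^{v_n}1_{\{a_j>s\}}\,ds$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq-NY}
N_n^2\leq\Big(\int_0^{v_n}\Xi(E_n(s)\cap B_n')\,ds\Big)^2\leq3\int_0^{v_n}Y_n(s)\,ds.
\end{equation}

\emph{Step 2: a fixed level.} Fix $s\in(0,1)$ and omit it from the notation. Only finitely many $n$ have $v_n>s$. For each of them, let $h_n=\lceil\nu_n/\kappa_n\rceil\leq2\nu_n/\kappa_n$. Cut $E_n\cap B_n'$ into at most $\kappa_n+|E_n|/h_n\leq2\kappa_n$ intervals of length at most $h_n$, which we call pieces. By subadditivity and the Cauchy--Schwarz inequality,
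\[
Y_n\leq4\sum_{\text{pieces }I\subset B_n}\frac{\Xi(I)^2}{h_n}.
\]
List the pieces of all these windows from left to right, giving the height $h_n$ to those in $B_n$. To apply Lemma \ref{lemma-animal}, we bound the distances between consecutive points. Let $i<j$ be the left endpoints of two consecutive pieces. Then $a_i,a_j>s$. Write $\lambda_{ij}=\sum_{i<l\leq j}\lambda_l$.

Suppose first that both pieces lie in $B_n$. Put $u=\min\{s,a_i,\dots,a_j\}$ and $\nu_{ij}=\sum_{i<l\leq j}\min\{1,a_l^2/s^2\}$. Then $\log(s/u)\leq\lambda_{ij}$ and $j-i\leq(s/u)^2\nu_{ij}$. Crossing at height $h_n+j-i$, we find that
\[
\varrho\big((i,h_n),(j,h_n)\big)\leq1+2\log\Big(1+\frac{j-i}{h_n}\Big)\leq1+4\lambda_{ij}+\frac{2\nu_{ij}}{h_n}.
\]
Within one window, the terms $\nu_{ij}/h_n$ add up to at most $\nu_n/h_n\leq\kappa_n$.

Suppose next that the pieces lie in different windows. The points $P_l=(l,1/\min\{a_l,s\})$ satisfy $\varrho(P_{l-1},P_l)\leq\lambda_l$. So $P_i=(i,1/s)$ and $P_j=(j,1/s)$ are at distance at most $\lambda_{ij}$. Since $s/(v_n\kappa_n)\leq sh_n\leq4$, a vertical move between the heights $h_n$ and $1/s$ has length
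\[
|\log(sh_n)|\leq2\kappa_n+\log(v_n/s).
\]
Each window needs at most two such moves. The first piece is reached from $(0,1)$ in the same way, starting with a vertical move to $P_0$ of length at most $|\log a_0|+\log(1/s)$.

The ranges of the indices $l$ in these estimates are disjoint, and each such $l$ satisfies $a_l^*>s$. Therefore Lemma \ref{lemma-animal} gives
\[
\sum_{n:\,v_n>s}Y_n(s)\leq CC_\omega\Big(|\log a_0|+\log\frac1s+\Lambda(s)+\sum_{n:\,v_n>s}\Big(\kappa_n(s)+\log\frac{v_n}s\Big)\Big).
\]
The right side is integrable over $(0,1)$, by \eqref{eq-finite}, \eqref{eq-integrals} and the identity $\int_0^v\log(v/s)\,ds=v$. The lemma now follows from \eqref{eq-NY}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-arbitrary}]
In this proof the constants $C$ do not depend on $\theta$ or $n$. Choose a ball $U$ whose concentric half contains $y=x_{t_n}$, and work in its coordinates. On $U$, the Riemannian and Euclidean norms are comparable, $dF$ is Lipschitz, and $R_x(v)=x+v+O(|v|^2)$ for small $v$. Since $H$ is bounded, the iterates $x_t$ with $t_n\leq t\leq t_{n+1}$ stay in $U$ if $\theta$ is small.

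Put $g=\nabla F(y)$, $\Delta_n=\max_{t_n\leq t\leq t_{n+1}}|x_t-y|$ and $Q_n=N_n+\sum_{t_n\leq t<t_{n+1}}\g_t^2$. Lemma \ref{lemma-windows} and \eqref{eq-RM} give $\sum Q_n^2<\infty$. Replacing each $H(x_i,\omega_j)$ by $H(y,\omega_j)$ in \eqref{eq-update}, we obtain
\[
x_t-y=-\Big(\sum_{t_n\leq i<t}\g_i\Big)g+e_t,\qquad|e_t|\leq C\theta\Delta_n+CQ_n.
\]
For small $\theta$, this implies that $\Delta_n\leq C(\theta\|g\|+Q_n)$, and hence that $|e_t|\leq C(\theta^2\|g\|+Q_n)$. As $dF_y(g)=\|g\|^2$, Taylor's formula gives
\begin{align*}
F(x_{t_{n+1}})&\leq F(y)-\theta\|g\|^2+C\big(\theta^2\|g\|^2+\|g\|Q_n+Q_n^2\big)\\
&\leq F(x_{t_n})-\frac\theta2\|\nabla F(x_{t_n})\|^2+\frac C\theta Q_n^2,
\end{align*}
again for small $\theta$. Since $F$ is bounded on $K$, the sequence $F(x_{t_n})$ converges and $\|\nabla F(x_{t_n})\|\to0$. Consequently $\Delta_n\to0$, and both conclusions extend to the whole sequence $\{x_t\}$. The only streams excluded are those excluded by Lemma \ref{lemma-animal}, which involves neither $x_0$ nor the schedule.
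\end{proof}

\subsection{The proof of Theorem \ref{THM-exact}}

Most of the work concerns conclusion 2. We first show that admissible cuts can produce a bias of order $\delta_t$ in any chosen direction. We then give a cost function that such a bias can raise by an amount of order $\g_t\delta_t^2$ per iteration. Of the three rules in the next lemma, the first is a simple strategy for the stopping problem of Chow and Robbins \cite{CR}. The third exploits the effect behind the Erd\H{o}s--R\'enyi law \cite{ER}.

\begin{lemma}\label{lemma-round}
Let the samples be uniform on the unit sphere of $\R^d$, $d\geq2$, and let $u$ be a unit vector. Let $m$ be a positive integer, let $1/m\leq\ell\leq m$, and define $\delta$ from $m$ and $\ell$ as in \eqref{eq-delta}. In each of the two cases there is a rule, called a round, that cuts an initial part of the stream into a fixed number $p\leq C/\delta$ of batches, with the following properties.
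\begin{enumerate}[(a)]
\item The number of samples used is a bounded stopping time, and the cuts depend only on these samples. In the sequential case, $p=1$.
\item All batch sizes are at least $m$. If $m$ is added at both ends of the list of sizes, then the logarithms of consecutive entries differ by at most $C\ell$.
\item The sum $W$ of the $p$ batch averages of the samples satisfies $\E W=p\delta'u$ with $c\delta\leq\delta'\leq C\delta$, and $\E|W|^q\leq C_q$ for all $q\geq2$.
\end{enumerate}
The numbers $p$ and $\delta'$ do not depend on $u$. The constants depend only on $d$ and, for $C_q$, on $q$.
\end{lemma}

\begin{proof}
The rules will depend only on the variables $X_j=\langle\omega_j,u\rangle$, whose law does not depend on $u$. By symmetry, $\E W$ is then a multiple of $u$. The $X_j$ are bounded, symmetric and nonatomic, with variance $1/d$. Comparing second and fourth moments gives the standard estimates
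\begin{equation}\label{eq-PZ}
\E\Big|\sum c_jX_j\Big|\asymp\Big(\sum c_j^2\Big)^{1/2},\qquad\Prob\Big(\sum_{j<n}X_j\geq c\sqrt n\Big)\geq c.
\end{equation}

\emph{The sequential case.} Let $n=\lceil m\min\{1,\ell\}\rceil$. Then $n\leq m$ and $n\asymp m\min\{1,\ell\}$. Put $Z=\sum_{j<m}X_j$. Use one batch, of size $m$ if $Z\geq0$ and of size $m+n$ otherwise. Then $|W|\leq1$, $\log(1+n/m)\leq2\ell$, and
\[
\E\langle W,u\rangle=\frac{\E|Z|}2\Big(\frac1m-\frac1{m+n}\Big)\asymp\frac n{m^{3/2}}\asymp\delta.
\]

\emph{The arbitrary case with $\ell<1$.} Let $n=\lceil1/\ell\rceil\leq m$ and $p=7n$. Since $\delta\leq\ell$, we have $p\leq14/\delta$. Consider the list of sizes consisting of $4n$ copies of $m$, the ramp $m+\lfloor mi/n\rfloor$ for $i=1,\dots,n$, then $n$ copies of $2m$, and finally the ramp backwards. This list and its reverse both satisfy (b), and they use the same samples. Choose the one for which $\langle W,u\rangle$ is larger.

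The two candidates for $\langle W,u\rangle$ are $\sum c_jX_j$ and $\sum c_j'X_j$, where $c_j$ and $c_j'$ are the reciprocal sizes of the batches containing $j$. Both $\sum c_j^2$ and $\sum(c_j')^2$ are at most $7n/m\leq7$. This gives the moment bounds, by Hoeffding's inequality applied to each coordinate of the two candidates for $W$. In the reversed list, the $n$ copies of $2m$ occupy $2nm$ of the first $4nm$ samples. On these samples $c_j-c_j'=1/(2m)$. Thus $\sum(c_j-c_j')^2\asymp n/m$, and
\[
\E\langle W,u\rangle=\frac12\,\E\Big|\sum(c_j-c_j')X_j\Big|\asymp\sqrt{n/m}\asymp p\delta.
\]

\emph{The arbitrary case with $\ell\geq1$.} Let $J=\lceil e^{2\ell}\rceil\geq8$. Divide the first $(J+2)m$ samples into segments of length $m$, and let $Z_0,\dots,Z_{J+1}$ be the averages of the $X_j$ over these segments. Let $i$ maximize $Z_i$ over $1\leq i\leq J$. Use $p=3$ batches: the segments before the $i$-th, the $i$-th segment, and the segments after it. Their sizes lie in $[m,Jm]$, so (b) holds. Also $|W|\leq3$.

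Let $z=\E\max_{1\leq j\leq J}Z_j$. By exchangeability, conditionally on $i$, the variable $Z_i$ has mean $z$ and the other $Z_j$ with $1\leq j\leq J$ have mean $-z/(J-1)$. The variables $Z_0$ and $Z_{J+1}$ have conditional mean $0$. Hence $z/2\leq\E\langle W,u\rangle\leq z$. Hoeffding's bound gives $z\leq\sqrt{2(\log J)/m}\leq C\delta$.

For the lower bound, let $r=\lceil\varepsilon\ell\rceil\leq m$, where $\varepsilon\in(0,1)$ is a small constant. Divide a segment into $r$ groups of at least $m/(2r)$ samples, and apply \eqref{eq-PZ} to each group. This gives
\[
\Prob\big(Z_1\geq c\sqrt{r/(2m)}\big)\geq c^r\geq ce^{-\ell}.
\]
So $Z'=\max_{1\leq j<J}Z_j$ exceeds a constant multiple of $\delta$ with probability bounded below. By Jensen's inequality, $z=\E\max\{Z',Z_J\}\geq\E\max\{Z',0\}\geq c\delta$.
\end{proof}

The cost function is a version of Whitney's function that is not constant on a critical arc \cite{Whitney}. Such functions are the known obstruction that Sard-type hypotheses exclude in the analysis of perturbed gradient methods \cite{Benaim,TD}.

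\begin{lemma}\label{lemma-Whitney}
For each integer $k\geq2$ there are a flat torus $\M$ with first coordinate $x^1\in\R/6\Z$, a function $F\in C^k(\M)$, and a curve $\Gamma$ in $\{0\leq x^1\leq1\}$ from $\{x^1=0\}$ to $\{x^1=1\}$, such that
\begin{enumerate}[(a)]
\item $F=\varphi(x^1)$ for $1\leq x^1\leq6$, where $\varphi$ is smooth and nonincreasing, equals $1$ on $[1,3]$, and equals $0$ on $[4,6]$,
\item $\Gamma$ is H\"older continuous with exponent $1/(k+1)$,
\item $|\nabla F(x)|\leq C\,\dist(x,E)^k$, where $E=\Gamma\cup\{1\leq x^1\leq3\}\cup\{4\leq x^1\leq6\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Assouad's embedding theorem \cite{Assouad}, there are a $d\geq2$ and a curve $\Gamma:[0,1]\to\R^d$ with $|\Gamma(s)-\Gamma(s')|\asymp|s-s'|^{1/(k+1)}$. After applying a similarity and passing to a subarc, we may assume that its first coordinate is $0$ at $s=0$, is $1$ at $s=1$, and lies in $(0,1)$ otherwise. Let the first period of the torus be $6$, and take the other periods so large that distances on $\Gamma$ are unchanged.

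Let $\chi$ be a Lipschitz function equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Define $f$ on $E$ by $f(\Gamma(s))=\chi(s)$ and by $f=\varphi(x^1)$ on the two slabs. Each slab is at positive distance from the part of $E$ where $f$ differs from its value on that slab. Hence $|f(x)-f(y)|\leq C\,\dist(x,y)^{k+1}$ on $E$.

By Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein}, such an $f$ has a $C^k$ extension with Lipschitz $k$-th derivatives, whose derivatives of orders $1,\dots,k$ vanish on $E$. We apply this theorem in charts and combine the extensions with a partition of unity. Replacing the result by $\varphi(x^1)$ on $\{3\leq x^1\leq4\}$ gives $F$. Taylor's formula gives (c).
\end{proof}

Now assume that $\sum\g_t\delta_t^2=\infty$. By regularity, consecutive terms of each of $\{\g_t\}$, $\{m_t\}$, $\{\ell_t\}$ and $\{\delta_t\}$ have ratio $1+O(1/t)$. Also, $\g_t=t^{-\alpha+o(1)}$ and $\delta_t=t^{-\rho+o(1)}$ for some $\rho\geq0$. Divergence of the series forces $2\rho\leq1-\alpha$. Since $\frac12<\alpha<1$, there is an $\eta>0$ such that
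\begin{equation}\label{eq-scales}
\frac{\g_t}{\delta_t^2}+\frac1{t\delta_t^2}+\frac1{t\g_t\delta_t}=O(t^{-\eta}).
\end{equation}

We build the batches as follows. Fix a small $\theta>0$ and then a large $t_0$. For $t<t_0$, let $b_t=\lceil m_t\rceil$. Given $t_n$, take $m=\lceil2m_{t_n}\rceil$ and $\ell=\ell_{t_n}$ in Lemma \ref{lemma-round}. Denote the resulting $p$ and $\delta'$ by $p_n$ and $\delta_n'$, so that $\delta_n'\asymp\delta_{t_n}$. Let $t_{n+1}$ be the first index such that $t_{n+1}-t_n$ is a positive multiple of $p_n$ and $\theta_n:=\sum_{t_n\leq t<t_{n+1}}\g_t\geq\theta$. These indices are deterministic. In the $n$-th window, repeat the round with a unit vector $u_n$, which may be any measurable function of the samples used before that window.

By \eqref{eq-scales}, $p_n\g_{t_n}=o(1)$. So for large $t_0$ we have $\theta_n\leq2\theta$, and the window has $O(1/\g_{t_n})$ iterations. Across it, each of the four sequences changes by a factor
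\begin{equation}\label{eq-slow}
1+O\big(1/(t_n\g_{t_n})\big)=1+o(\delta_{t_n}).
\end{equation}
In particular $b_t\geq m_t$. The logarithm of $\lceil2m_{t_n}\rceil$ changes by $O(\delta_{t_n}+1/m_{t_n})$ from one window to the next, and this is $O(\ell_{t_n})$ because $\delta_t\leq\ell_t$. By Lemma \ref{lemma-round}, the batch sizes are therefore admissible, and they are sequential in the sequential case. We lift the iterates to $\R^d$ and write $y_n=x_{t_n}$.

\begin{lemma}\label{lemma-steer}
If $\theta$ is small and $t_0$ is large, then the following holds for every choice of the $u_n$. With probability at least $\frac12$, conditionally on the samples used before $t_0$, we have for all $n$ that
\begin{equation}\label{eq-steer}
\big|y_{n+1}-y_n-\theta_n\big(\delta_n'u_n-\nabla F(y_n)\big)\big|\leq\frac{\theta_n}5\big(\delta_n'+|\nabla F(y_n)|\big).
\end{equation}
\end{lemma}

\begin{proof}
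Let $\bar\omega_t$ be the average of the samples in the $t$-th batch, so that $x_{t+1}=x_t+\g_t(\bar\omega_t-\nabla F(x_t))$. We claim that, except with conditional probability $t_n^{-2}$,
\begin{equation}\label{eq-good}
\max_{t_n\leq t\leq t_{n+1}}\Big|\sum_{t_n\leq i<t}\g_i(\bar\omega_i-\delta_n'u_n)\Big|\leq\theta^2\delta_n'.
\end{equation}
Write $\g=\g_{t_n}$ and $\delta=\delta_{t_n}$. Dropping an incomplete last round changes the sum by $O(p_n\g)$. Replacing each $\g_i$ by its value at the start of its round changes it by $O(p_n/t_n)$. Both errors are $o(\delta)$, by \eqref{eq-scales} and the bound $p_n\leq C/\delta$.

What remains is a partial sum of $O(1/\g)$ terms, each equal to a deterministic factor of size at most $\g$ times the vector $W-\E W$ of one round. By Lemma \ref{lemma-round}(a), these terms are independent and centered given the samples used before the window. By Lemma \ref{lemma-round}(c) and Burkholder's inequality, the maximum of the partial sums has $L^q$ norm at most $C_q\sqrt\g$. So \eqref{eq-good} fails with probability at most $C_{q,\theta}(\g/\delta^2)^{q/2}$. By \eqref{eq-scales}, this proves the claim once $q$ and then $t_0$ are large. We may also assume that $\sum_nt_n^{-2}\leq\frac12$.

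Suppose that \eqref{eq-good} holds. Put $g=\nabla F(y_n)$ and $\Delta=\max_{t_n\leq t\leq t_{n+1}}|x_t-y_n|$. As $\nabla F$ is Lipschitz, $\Delta\leq2\theta(\delta_n'+|g|+C\Delta)+\theta^2\delta_n'$. So $\Delta\leq C\theta(\delta_n'+|g|)$ for small $\theta$. The left side of \eqref{eq-steer} is at most $\theta^2\delta_n'+C\theta\Delta\leq C\theta^2(\delta_n'+|g|)$, where $C$ depends only on $F$. This gives \eqref{eq-steer} for small $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-exact}]
We begin with conclusion 1. Assumption \ref{assumption-regular} implies \eqref{eq-RM}. In the sequential case,
\[
\big|b_t^{-1/2}-b_{t-1}^{-1/2}\big|\leq m_{t-1}^{-1/2}\min\{1,|\log(b_t/b_{t-1})|\}=O(\delta_t),
\]
so Theorem \ref{THM-sequential} applies. In the arbitrary case, $w_t^*\leq\g_t/m_t$. Hence the $t$-th term of \eqref{eq-length} is at most $\g_t^2+(\g_{t-1}-\g_t)+O(\g_t\ell_t/m_t)$, and Theorem \ref{THM-arbitrary} applies.

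For conclusion 2, take $F$ from Lemma \ref{lemma-Whitney} and the batches constructed above. Put $r_n=c_1\delta_{t_n}^{1/k}$. By Lemma \ref{lemma-Whitney}(c), we can fix $c_1\in(0,\frac12]$, independently of $\theta$ and $t_0$, so that $|\nabla F|\leq\delta_n'/4$ within distance $2r_n$ of $E$. Note that $r_n\geq c_1\delta_{t_n}$. Taking $\theta$ small and then $t_0$ large, and using \eqref{eq-slow}, we have for all $n$ that
\begin{equation}\label{eq-r}
\tfrac32\theta_n\delta_n'\leq r_{n+1},\qquad2r_n-\tfrac12\theta_n\delta_n'\leq2r_{n+1}.
\end{equation}

Let $x_0$ have first coordinate $5$. With positive probability, all the finitely many samples used before $t_0$ have first coordinate smaller than $1/t_0$ in absolute value. In that event, $y_0$ lies in the slab $\{4\leq x^1\leq6\}$, where $F=0$. We choose the $u_n$ by alternating the two phases below for as long as \eqref{eq-steer} holds. If $y_0$ is not in this slab, or once \eqref{eq-steer} has failed, we use a fixed vector. By Lemma \ref{lemma-steer}, with positive probability neither of these happens. We work on that event.

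\emph{Climbing.} This phase starts at a point of the slab where $F=0$. Take the path in $E$ that goes straight from this point to $\Gamma(0)$ within the slab, follows $\Gamma$, and then goes straight to $\{x^1=2\}$. By stretching the parameter, write it as $\pi:[0,\bar s]\to E$ with $|\pi(s)-\pi(s')|\leq|s-s'|^{1/(k+1)}$.

We keep a target $\pi(s)$, starting with $s=0$. At the start of the $n$-th window, if $|y_n-\pi(s)|\leq r_n$, we advance $s$ to $\min\{\bar s,s+r_n^{k+1}\}$, or end the phase if $s=\bar s$ already. We then let $u_n$ point from $y_n$ to the target, using a fixed vector if the two coincide. Let $D_n$ be the distance between them.

We claim that $D_n\leq2r_n$ throughout the phase. This is true right after an advance, which moves the target by at most $r_n$. Whenever it is true, $|\nabla F(y_n)|\leq\delta_n'/4$. So \eqref{eq-steer} gives $|y_{n+1}-y_n-\theta_n\delta_n'u_n|\leq\frac12\theta_n\delta_n'$, and then \eqref{eq-r} gives
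\begin{equation}\label{eq-approach}
|y_{n+1}-\pi(s)|\leq|D_n-\theta_n\delta_n'|+\tfrac12\theta_n\delta_n'\leq\max\big\{D_n-\tfrac12\theta_n\delta_n',\ r_{n+1}\big\}\leq2r_{n+1}.
\end{equation}
The claim follows by induction.

Suppose that an advance occurs in the $n$-th window. By \eqref{eq-scales}, the next $O(1/\delta_{t_n})$ windows contain $o(t_n)$ iterations, so $\delta_t\asymp\delta_{t_n}$ throughout them. By \eqref{eq-approach}, the next advance, or the end of the phase, therefore occurs within $O(r_n/\delta_{t_n})$ windows. The sum of $\g_t\delta_t^2$ over these windows is
\[
O(r_n\delta_{t_n})=O(r_n^{k+1}).
\]
Every advance but the last increases $s$ by $r_n^{k+1}$. Since $\sum\g_t\delta_t^2=\infty$, the phase ends after finitely many windows. At that moment the first coordinate of $y_n$ lies in $[\frac32,\frac52]$, so $F(y_n)=1$.

\emph{Sliding.} Now let $u_n$ be the first coordinate vector $e_1$, until the first coordinate of $y_n$ reaches $4$. In this region $-\nabla F=|\varphi'|e_1$. By \eqref{eq-steer}, the first coordinate increases in each window by at least $\frac45\theta_n\delta_n'$ and by at most $C\theta$. Since $\delta_t\leq1$, we have $\sum\theta_n\delta_n'=\infty$, so this phase also ends. Fix an interval in $(3,4)$ on which $|\varphi'|$ is bounded away from $0$. If $\theta$ is small enough, the first coordinate of some $y_n$ falls in this interval, and the phase ends in the slab where $F=0$.

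Thus the two phases alternate forever. In every cycle, $F(x_t)$ takes the values $0$ and $1$, and $|\nabla F(x_t)|$ exceeds a fixed positive number. This proves conclusion 2.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem, M.~V. Solodov, \emph{On the projected subgradient method for nonsmooth convex optimization in a Hilbert space}, Math. Program. 81 (1998).

\bibitem{Assouad} P. Assouad, \emph{Plongements lipschitziens dans $\R^n$}, Bull. Soc. Math. France 111 (1983).

\bibitem{Benaim} M. Bena\"{\i}m, \emph{Dynamics of stochastic approximation algorithms}, S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Math. 1709, Springer, 1999.

\bibitem{BBN} R. Bollapragada, R. Byrd, J. Nocedal, \emph{Adaptive sampling strategies for stochastic optimization}, SIAM J. Optim. 28 (2018).

\bibitem{Bonnabel} S. Bonnabel, \emph{Stochastic gradient descent on Riemannian manifolds}, IEEE Trans. Automat. Control 58 (2013).

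\bibitem{BCNW} R. Byrd, G. Chin, J. Nocedal, Y. Wu, \emph{Sample size selection in optimization methods for machine learning}, Math. Program. 134 (2012).

\bibitem{CR} Y.~S. Chow, H. Robbins, \emph{On optimal stopping rules for $s_n/n$}, Illinois J. Math. 9 (1965).

\bibitem{CGGK} J.~T. Cox, A. Gandolfi, P. Griffin, H. Kesten, \emph{Greedy lattice animals I: Upper bounds}, Ann. Appl. Probab. 3 (1993).

\bibitem{DYJG} S. De, A. Yadav, D. Jacobs, T. Goldstein, \emph{Automated inference with adaptive batches}, AISTATS, 2017.

\bibitem{ER} P. Erd\H{o}s, A. R\'enyi, \emph{On a new law of large numbers}, J. Analyse Math. 23 (1970).

\bibitem{Jas} B. Jastrz\k{e}bski, \emph{A stochastic gradient method with self-piloted sample sizes}, arXiv:2612.28818.

\bibitem{KC} H.~J. Kushner, D.~S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.

\bibitem{LP} S. Laruelle, G. Pag\`es, \emph{Stochastic approximation with averaging innovation applied to finance}, Monte Carlo Methods Appl. 18 (2012), arXiv:1007.3578.

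\bibitem{LO} X. Li, F. Orabona, \emph{On the convergence of stochastic gradient descent with adaptive stepsizes}, AISTATS, 2019.

\bibitem{LMD} Y. Lu, S.~Y. Meng, C. De Sa, \emph{A general analysis of example-selection for stochastic gradient descent}, ICLR, 2022.

\bibitem{RS} H. Robbins, D. Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971.

\bibitem{SHP} S. Shashaani, F. Hashemi, R. Pasupathy, \emph{ASTRO-DF: A class of adaptive sampling trust-region algorithms for derivative-free stochastic optimization}, SIAM J. Optim. 28 (2018).

\bibitem{SRR} J. Shin, A. Ramdas, A. Rinaldo, \emph{On the bias, risk and consistency of sample means in multi-armed bandits}, arXiv:1902.00746.

\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

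\bibitem{TD} V.~B. Tadi\'c, A. Doucet, \emph{Asymptotic bias of stochastic gradient search}, Ann. Appl. Probab. 27 (2017).

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Whitney} H. Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J. 1 (1935).

\bibitem{Wu} H. Wu, \emph{Convergence of Riemannian stochastic gradient descents: Varying batch sizes and nonstandard batch forming}, arXiv:2604.06350.

\end{thebibliography}

\end{document}
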